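\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{df}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Abar}{\overline{A}}
\newcommand{\codim}{\operatorname{codim}}

\begin{document}
\title{Minimal poised sets for structured Hessians\\ and higher-order derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work counts the function evaluations needed to approximate a Hessian, or a derivative of any order $p\geq2$, that is known to lie in a given linear space of dimension $N$. Function values are exact, the lower-order derivatives are unknown and not requested, and the error must be at most a constant times the sampling radius times the Lipschitz constant of the derivative. We attach to the space a number $\kappa$, which for a sparse Hessian is the largest number of free entries in a row. For fixed $p$, we prove that $(1+o(1))N$ evaluations suffice if and only if $\kappa=o(N)$. When $\kappa\leq N^{1/p}/(p^3+p+1)$, we find the minimal number exactly. It depends only on $N$ and $p$, and it is attained by nested differences along random directions. For Hessians, the minimal number is $N+\Theta(\sqrt N+\kappa)$ for every linear space, and it equals $N+1+\lceil(\sqrt{8N+1}-1)/2\rceil$ when $N\geq8\kappa^2$. The lower bounds apply to adaptive and randomized methods.
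\end{abstract}

\section{Introduction}

In derivative-free optimization (DFO), the objective function is accessed through its values alone, and cost is measured by the number of values requested \cite{AH,CSV}. Curvature is the expensive part of a model. Hare, Jarry-Bolduc and Planiden \cite{HJP} approximate the Hessian of $f:\R^n\to\R$ by taking differences of simplex gradients, and call the result the \emph{nested-set Hessian} (see also \cite{HJP2}). They observe that suitable directions make the sample points overlap, so that only $(n+1)(n+2)/2$ of them are distinct. Such a sample set is called a \emph{minimal poised set}.

In large problems, the Hessian is often known to lie in a linear space $\W$ whose dimension $N$ is far below $n(n+1)/2$. It may be banded, follow the pattern of a mesh, or be a Toeplitz matrix. Two schemes are then immediate. Interpolation by a structured quadratic model takes $N+n+1$ evaluations (see \cite{CT} for the banded case). Second differences along $N$ suitable lines take $2N+1$ evaluations, which becomes $pN+1$ for a derivative of order $p$. In both schemes, the evaluations beyond the first $N$ are spent on the unknown lower-order terms of the Taylor expansion. We ask how many of these evaluations are necessary.

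We study this question for every order $p\geq2$ and every linear space $\W$ of derivatives. Let $\nu(\W)$ be the least number of exact function values that gives an error bound of the type proved in \cite{HJP}: a constant times the Lipschitz constant of $\nabla^pf$ times the sampling radius. Besides $N$, our bounds involve one number, the \emph{concentration} $\kappa$ of $\W$. It extends the largest number of free entries in a row of a sparse matrix to arbitrary linear spaces. The main results are the following.
\begin{enumerate}[(i)]
\item If $\kappa\leq N^{1/p}/(p^3+p+1)$, then $\nu(\W)$ is known exactly (Theorem \ref{thm:exact}). Writing $N=\binom{a_p}{p}+\cdots+\binom{a_t}{t}$ with $a_p>\cdots>a_t\geq t\geq1$, we have
$$\nu(\W)=\binom{a_p+1}{p}+\cdots+\binom{a_t+1}{t}.$$
The exponent $1/p$ in the hypothesis cannot be increased (Example \ref{ex:sharp}).
\item For every $\W$ (Theorem \ref{thm:general}),
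$$N+\kappa\leq\nu(\W)\leq N+16pN\left(N^{-1/p}+(\kappa/N)^{1/(p-1)}\right).$$
Hence, for fixed $p$, the cost per unknown tends to one evaluation if and only if $\kappa/N\to0$.
\item For Hessians, $\nu(\W)=N+\Theta(\sqrt N+\kappa)$ for every $\W$, and
$$\nu(\W)=N+1+\left\lceil\frac{\sqrt{8N+1}-1}{2}\right\rceil\quad\mbox{whenever }N\geq8\kappa^2$$
(Theorem \ref{thm:hessian}).
\end{enumerate}
For example, a diagonal Hessian in $100$ variables requires exactly $115$ evaluations, where the schemes above use $201$. The optimal sample set is part of a minimal poised set of \cite{HJP}, placed in a random subspace of dimension $14$. The gradient has to be cancelled only within that subspace, yet the curvature seen there determines the whole Hessian. These savings concern the derivative of order $p$ alone: the full gradient is not recovered. Also, we do not estimate how the constant in the error bound grows with $n$ and $N$.

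Structured Hessians have long been estimated from gradient differences \cite{CM,PT}, and the number of matrix-vector products needed for structured matrices is studied in \cite{HT,MR}. In those models there are no lower-order terms to cancel beyond one base gradient. With function values, sparse and low-rank Hessians have been recovered by convex programming, using sample sizes that exceed the number of unknowns by unspecified constants and logarithmic or larger factors \cite{BSV,WWY}. Two-sided sketches of sparse matrices are analyzed in \cite{DSBN}. When $p=2$ and $\W$ is given by a sparsity pattern, the injectivity question that we meet is independence in a symmetric tensor matroid. These matroids are dual to matrix completion and rigidity matroids \cite{BDGGZ,JT}, and degree conditions for rigidity are given in \cite{HMN,JLV,KLM}. Those results concern graphs, whereas ours concern evaluation counts for arbitrary linear spaces and all orders. The sources of the algebraic ideas are indicated where they are used.

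Section \ref{sec:prelim} fixes notation and defines the concentration. Section \ref{sec:lower} relates poised sets to approximation methods and proves the lower bounds. Section \ref{sec:inj} develops a criterion for nested differences to determine a derivative. It is used in Section \ref{sec:exact} to construct minimal poised sets and bound their error, and in Section \ref{sec:general} to treat arbitrary concentration. Section \ref{sec:conc} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $p\geq2$ is an integer and $x^0\in\R^n$ is the point of interest. We denote by $\Hh_j$ the space of real forms (homogeneous polynomials) of degree $j$ in $n$ variables, and by $\Pp_j$ the polynomials of degree at most $j$. A symmetric $p$-linear map $H$ is identified with the form $H(x)=H[x,\ldots,x]$, and $\|H\|$ is the maximum of $|H[u^1,\ldots,u^p]|$ over Euclidean unit vectors. In particular, $\nabla^pf(x^0)\in\Hh_p$. In every error bound, $f$ is $\mathcal C^p$ on an open ball centred at $x^0$ that contains the sample points, and $\nabla^pf$ has Lipschitz constant $L_{\nabla^pf}$ on that ball.

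A \emph{structure} is a nonzero linear subspace $\W\subseteq\Hh_p$. Its complexification is denoted by $\W^\C$.

A multi-index $\alpha\in\N^m$ has \emph{length} $|\alpha|=\sum_i\alpha_i$, and it \emph{involves} $i$ if $\alpha_i>0$. The unit multi-indices are $e^i$, and $\beta\leq\alpha$ is meant entrywise. For a finite set $B$ of multi-indices, $d(B)$ is the largest number of elements of $B$ that involve the same index. If $S=[s^1~\cdots~s^m]$ and $|\alpha|=p$, then $H[S^\alpha]$ is the value of $H$ at the list in which each $s^i$ occurs $\alpha_i$ times. If $|\alpha|=p-1$, the same list gives a linear form $H[S^\alpha,\cdot\,]$. As in \cite{HJP}, we put $\Delta_S=\max_i\|s^i\|$ and $\widehat S=S/\Delta_S$.

\begin{df}[Nested difference]
For $S\in\R^{n\times m}$ and $\alpha\in\N^m$ of length $p$, let
$$\delta^\alpha f(x^0;S)=\sum_{\beta\leq\alpha}(-1)^{p-|\beta|}\binom{\alpha_1}{\beta_1}\cdots\binom{\alpha_m}{\beta_m}f(x^0+S\beta).$$
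\end{df}

When $p=2$ and $S$ has full column rank, these numbers are the entries of $S^\top\nabla_s^2f(x^0;S,S)S$, where $\nabla^2_sf$ is the nested-set Hessian. If $u^1,\ldots,u^p$ is the list $S^\alpha$, then $p$ applications of the fundamental theorem of calculus give
\begin{equation}\label{eq:integral}
\delta^\alpha f(x^0;S)=\int_{[0,1]^p}\nabla^pf(x^0+t_1u^1+\cdots+t_pu^p)[S^\alpha]\,dt.
\end{equation}

\begin{df}[Poised for a structure]
A finite set $\Y\subset\R^n$ is \emph{poised for} $\W$ if every polynomial $H+q$ with $H\in\W$ and $q\in\Pp_{p-1}$ that vanishes on $\Y$ has $H=0$. The least cardinality of such a set is denoted by $\nu(\W)$, and a poised set of that cardinality is called \emph{minimal}.
\end{df}

Translating a set does not affect its poisedness. For a set $B\subset\N^m$ of multi-indices of length $p$, define
$$\overline B=\{\beta:\beta\leq\alpha\mbox{ for some }\alpha\in B\},\qquad\Phi_{B,S}(H)=\big(H[S^\alpha]\big)_{\alpha\in B}.$$
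By \eqref{eq:integral}, we have $\delta^\alpha(H+q)(x^0;S)=p!\,H[S^\alpha]$. Therefore,
\begin{equation}\label{eq:injpoised}
\Phi_{B,S}\mbox{ is injective on }\W\quad\Longrightarrow\quad x^0+S\overline B\mbox{ is poised for }\W.
\end{equation}

Next we describe the index sets for which the sample points overlap the most. Among the multi-indices of a given length, padded with zeros, write $\alpha\prec\beta$ if $\alpha_i<\beta_i$ at the largest index $i$ where they differ.

\begin{df}[Canonical index set]
Let $A_N$ consist of the first $N$ multi-indices of length $p$ in the order $\prec$, and put $M_p(N)=|\Abar_N|$. Let $\mu_p(N)$ be the largest integer $m$ with $\binom{m+p-1}{p}\leq N$.
\end{df}

Let $m=\mu_p(N)$ and $N'=N-\binom{m+p-1}{p}$. Then $A_N\subset\N^{m+1}$ consists of all multi-indices of length $p$ in $\N^m$, together with $e^{m+1}+\beta$ for the first $N'$ multi-indices $\beta$ of length $p-1$. Splitting $\Abar_N$ according to whether the last entry is zero gives $M_p(N)=\binom{m+p}{p}+M_{p-1}(N')$, where $M_{p-1}(0)=0$ and $M_1(N')=N'+1$ for $N'\geq1$. By induction, if $N=\sum_{i=t}^p\binom{a_i}{i}$ with $a_p>\cdots>a_t\geq t\geq1$, then
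\begin{equation}\label{eq:M}
M_p(N)=\sum_{i=t}^p\binom{a_i+1}{i}.
\end{equation}
In particular,
\begin{equation}\label{eq:M2}
M_2(N)=N+1+m_N,\qquad\mbox{where}\quad m_N=\left\lceil\frac{\sqrt{8N+1}-1}{2}\right\rceil
\end{equation}
is the least integer $m$ with $\binom{m+1}{2}\geq N$.

\begin{thm}[Macaulay]\emph{\cite{Mac}, \cite[Theorem 2.2]{Sta}}\label{thm:macaulay}
Let $J=\bigoplus_jJ_j$ be a proper homogeneous ideal of $\R[x_1,\ldots,x_n]$, and let $h_j=\dim(\Hh_j/J_j)$. Form the set that consists, for each $j$, of the first $h_j$ multi-indices of length $j$ in the order $\prec$. If this set contains $\alpha$, then it contains every $\beta\leq\alpha$.
\end{thm}

Dimensions of algebraic sets are complex dimensions. We use the following standard facts \cite{Har}. Every component of a subset of $\C^n$ defined by $k$ equations has dimension at least $n-k$. Projections of constructible sets are constructible and obey the theorem on the dimension of fibres. A dominant map between irreducible varieties is a submersion on a dense open set. A closed cone of dimension at most $t$ in $\C^N$, where $t\leq N$, meets some subspace of dimension $N-t$ only at the origin.

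We can now give the main definition.

\begin{df}[Concentration]
For a complex space $U$ of forms, let $Z(U)\subseteq\C^n$ be the set of their common zeros. The \emph{concentration} of a structure $\W$ is
$$\kappa(\W)=\max\left\{\frac{\dim U}{\codim Z(U)}:U\mbox{ is a nonzero subspace of }\W^\C\right\}.$$
\end{df}

We have $1\leq\kappa(\W)\leq\dim\W$. The concentration does not depend on the choice of coordinates, and it does not increase on passing to a subspace of $\W$. It is easy to estimate in examples. For a \emph{sparsity pattern} $E\subset\N^n$, that is, a nonempty set of multi-indices of length $p$, let $\W_E$ be the span of the monomials $x^\alpha$ with $\alpha\in E$.

\begin{prop}\label{prop:kappa}
Fix a monomial order, and let $E$ be the set of exponents of the leading monomials of the nonzero elements of $\W$. Then $\kappa(\W)\leq d(E)$. For every sparsity pattern $E$, we have $\kappa(\W_E)=d(E)$.
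\end{prop}

\begin{proof}
Let $U\subseteq\W^\C$ be nonzero and put $r=\codim Z(U)$. The elements of $U$ have exactly $\dim U$ distinct leading monomials, all with exponents in $E$. The zero set of the initial ideal of the ideal generated by $U$ also has codimension $r$, and it is a union of coordinate subspaces \cite[Chapter 9]{CLO}. Hence there are $r$ variables such that each leading monomial of $U$ is divisible by one of them. It follows that $\dim U\leq r\,d(E)$. For $\W_E$, equality is attained by the span of the monomials divisible by a most frequent variable, since its zero set has codimension one.
\end{proof}

\begin{ex}\label{ex:toeplitz}
The symmetric Toeplitz matrices have $\kappa\leq2$. The Hankel tensors of order $p$, whose entries depend only on the sum of the indices, have $\kappa\leq2p-1$.
\end{ex}

\begin{proof}
Use a monomial order that first compares total weights, where $x_i$ has weight $n^2-(i-\frac{2n+1}{4})^2$. The Toeplitz space has basis $\sum_ix_ix_{i+k}$ for $0\leq k<n$. The leading monomials are distinct and have the form $x_ix_j$ with $i+j\in\{n,n+1\}$, so each variable occurs in at most two. The Hankel space has basis $\sum_{i_1+\cdots+i_p=k}x_{i_1}\cdots x_{i_p}$. The weights are strictly concave in $i$, so the leading monomials have the form $x_i^ax_{i+1}^{p-a}$. They are distinct, and each variable occurs in at most $2p-1$ of them.
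\end{proof}

\section{Poised sets and lower bounds}\label{sec:lower}

We first show that $\nu(\W)$ is the number of evaluations described in the introduction.

\begin{prop}\label{prop:meaning}
Let $\W$ be a structure.
\begin{enumerate}[(i)]
\item If $\Y$ is poised for $\W$, then there are a linear map $\Lambda:\R^\Y\to\W$ and a constant $K$ such that, whenever $\nabla^pf(x^0)\in\W$ and $\Delta>0$,
$$\left\|\Delta^{-p}\Lambda\big((f(x^0+\Delta y))_{y\in\Y}\big)-\nabla^pf(x^0)\right\|\leq KL_{\nabla^pf}\,\Delta.$$
\item Consider a method that always uses fewer than $\nu(\W)$ evaluations, possibly chosen adaptively. If it is deterministic, then its error is unbounded on the polynomials in $\W+\Pp_{p-1}$, all of which have $L_{\nabla^pf}=0$. If it is randomized and measurable, then on one of these polynomials its error is nonzero with probability one.
\end{enumerate}
\end{prop}

\begin{proof}
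(i) By poisedness, the rule $(H+q)|_\Y\mapsto p!\,H$ is a well-defined linear map. Let $\Lambda$ be a linear extension of it to $\R^\Y$. Taylor's theorem gives
$$f(x^0+\Delta y)=\frac{\Delta^p}{p!}\nabla^pf(x^0)[y,\ldots,y]+q(y)+R(y),$$
where $q\in\Pp_{p-1}$ and $|R(y)|\leq L_{\nabla^pf}(\Delta\|y\|)^{p+1}/(p+1)!$. The error equals $\Delta^{-p}\Lambda(R|_\Y)$, which proves the bound.

(ii) Run a deterministic method on $f=0$. The points it selects do not form a poised set, so some $H+q$ with $H\neq0$ vanishes at all of them. The method returns the same output for every scalar multiple of $H+q$, so its error is unbounded.

For a randomized method we use a standard argument of information-based complexity \cite{TWW}. Draw $f$ from a nondegenerate Gaussian distribution on $\W+\Pp_{p-1}$, and condition on the random choices of the method and then on each observed value in turn. The conditional distribution is a nondegenerate Gaussian on the affine space of polynomials that agree with the data. The sample set is not poised, so $\nabla^pf(x^0)$ is not constant on this space. The output is therefore correct with probability zero. Fubini's theorem gives a fixed $f$ with the same property.
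\end{proof}

There are two obstructions to a small poised set. The first comes from Macaulay's theorem. The second uses an expansion at a smooth point of a variety, an idea from Schmidt's work on the rank of forms \cite{Sch} (see also \cite{KLP}).

\begin{thm}[Lower bounds]\label{thm:lower}
Every structure $\W$ of dimension $N$ satisfies
$$\nu(\W)\geq\max\{M_p(N),\,N+\kappa(\W)\}.$$
\end{thm}

\begin{proof}
Let $\Y$ be poised for $\W$. Let $J_j\subseteq\Hh_j$ consist of the degree-$j$ parts of the polynomials in $\Pp_j$ that vanish on $\Y$. Then $J=\bigoplus_jJ_j$ is a proper homogeneous ideal, and
$$h_j:=\dim(\Hh_j/J_j)=\dim\Pp_j|_\Y-\dim\Pp_{j-1}|_\Y,$$
with $\Pp_{-1}=\{0\}$. Poisedness means that $\W\cap J_p=\{0\}$. Hence
\begin{equation}\label{eq:hilbert}
|\Y|\geq h_0+h_1+\cdots+h_p\qquad\mbox{and}\qquad h_p\geq N.
\end{equation}
The set in Theorem \ref{thm:macaulay} contains $A_N$, and thus $\Abar_N$. This gives
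\begin{equation}\label{eq:levels}
h_j\geq|\{\beta\in\Abar_N:|\beta|=j\}|,\qquad0\leq j\leq p.
\end{equation}
Summing over $j$ yields $|\Y|\geq M_p(N)$.

Now let $U\subseteq\W^\C$ be nonzero and put $r=\codim Z(U)$. Choose a smooth point $y$ of a component of $Z(U)$ of codimension $r$. There are local holomorphic coordinates $u_1(x),\ldots,u_n(x)$, vanishing at $x=0$, such that $y+x$ lies on this component exactly when $u_1(x)=\cdots=u_r(x)=0$. Each $H\in U$ can therefore be written near $x=0$ as
$$H(y+x)=\sum_{l=1}^ru_l(x)g_l(x),$$
with $g_l$ holomorphic. The Taylor term of degree $p$ on the left is $H(x)$. Denoting by $u_{l,i}$ the Taylor term of degree $i$ of $u_l$, and noting that $u_{l,0}=0$, we obtain
$$U\subseteq\sum_{l=1}^r\sum_{i=1}^pu_{l,i}\,\Hh_{p-i}^\C.$$
Since $J^\C$ is an ideal, the image of $u_{l,i}\Hh^\C_{p-i}$ in $\Hh_p^\C/J_p^\C$ has dimension at most $h_{p-i}$. The space $U$ injects into this quotient, so $\dim U\leq r(h_0+\cdots+h_{p-1})$. Thus $\kappa(\W)\leq h_0+\cdots+h_{p-1}$, and \eqref{eq:hilbert} completes the proof.
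\end{proof}

\section{Injectivity of nested differences}\label{sec:inj}

In view of \eqref{eq:injpoised}, upper bounds will follow once we find $S$ for which $\Phi_{B,S}$ is injective. For a complex form $H$ of degree $p$ and a set $B\subset\N^m$ of multi-indices of length $p$, the matrices that fail to detect $H$ make up the set
$$Z_B(H)=\{S\in\C^{n\times m}:H[S^\alpha]=0\mbox{ for all }\alpha\in B\}.$$
We sort the forms by the rank used by Birch \cite{Bir},
$$\rho(H)=\codim\{x\in\C^n:\nabla H(x)=0\},$$
which is the matrix rank when $p=2$. For a complex space $U$ of forms, put $U_{\leq r}=\{H\in U:\rho(H)\leq r\}$. This is a closed cone, by semicontinuity of the dimension of fibres. We show that a structure of small concentration contains few forms of low rank, and that few matrices fail to detect a form of high rank.

The first step uses the tangent space argument from the proof of Bertini's theorem.

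\begin{lem}\label{lem:strata}
For every structure $\W$ and every $r\geq1$, we have $\dim\W^\C_{\leq r}\leq\kappa(\W)\,r$.
\end{lem}

\begin{proof}
Let $V\neq\{0\}$ be an irreducible component of $\W^\C_{\leq r}$, and consider
$$\Sigma=\{(H,x)\in V\times\C^n:\nabla H(x)=0\}.$$
Every fibre of $\Sigma\to V$ has dimension at least $n-r$. Hence some irreducible component of $\Sigma$ dominates $V$ and has dimension at least $\dim V+n-r$. This component has a dense open set $\Sigma_0$ of smooth points that is mapped submersively into the smooth part of $V$.

By Euler's identity, $H(x)=0$ on $\Sigma$. Differentiating this equation along a tangent vector $(\dot H,\dot x)$ of $\Sigma_0$ at $(H,x)$ gives
$$0=\dot H(x)+\nabla H(x)^\top\dot x=\dot H(x).$$
Fix $H$ in the image of $\Sigma_0$, and let $U\subseteq\W^\C$ be the tangent space of $V$ at $H$. At each point of $\Sigma_0$ over $H$, every element of $U$ occurs as $\dot H$. So $Z(U)$ contains the fibre of $\Sigma_0$ over $H$, which is a manifold of dimension at least $n-r$. Therefore $\dim V=\dim U\leq\kappa(\W)\,r$.
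\end{proof}

When $B$ contains all multi-indices of length $p$ in $\N^m$, the set $Z_B(H)$ describes the linear spaces on the hypersurface $H=0$. Beheshti and Riedl \cite{BR} prove that these have the expected dimension under a condition of the kind given below. We need a version for arbitrary $B$.

\begin{lem}\label{lem:ci}
Let $k\geq1$. If $d(B)\leq k$ and $\rho(H)\geq pk$, then $\codim Z_B(H)=|B|$.
\end{lem}

\begin{proof}
The set $Z_B(H)$ contains the zero matrix, so its codimension is at most $|B|$. Suppose that it has an irreducible component $Y$ of smaller codimension.

Let $S\in Y$. The differentials of the $|B|$ equations at $S$ vanish on the tangent space of $Y$, so they satisfy a linear relation with coefficients $(b_\alpha)\neq0$. Choose $i$ such that $\alpha_ib_\alpha\neq0$ for some $\alpha$, and let $B_i$ be the set of elements of $B$ that involve $i$. The part of the relation that corresponds to the column $s^i$ reads
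\begin{equation}\label{eq:relation}
\sum_{\alpha\in B_i}c_\alpha H[S^{\alpha-e^i},\cdot\,]=0,
\end{equation}
where $c_\alpha=\alpha_ib_\alpha$. The form $\lambda\mapsto\sum_{\alpha\in B_i}c_\alpha\lambda^{\alpha-e^i}$ is nonzero and has degree $p-1$. It remains nonzero when all variables outside one of its monomials are set to zero. Hence it is nonzero at some $\lambda\in\{0,\ldots,p-1\}^m$ with at most $p-1$ nonzero entries. After rescaling $c$, we have
\begin{equation}\label{eq:normal}
\sum_{\alpha\in B_i}c_\alpha\lambda^{\alpha-e^i}=1.
\end{equation}

For each of the finitely many pairs $(i,\lambda)$, the matrices $S\in Y$ for which \eqref{eq:relation} and \eqref{eq:normal} have a common solution $c$ form a constructible set. These sets cover $Y$, so one of them contains a nonempty Zariski open subset $O$ of $Y$. Fix the corresponding pair $(i,\lambda)$. After removing the other components of $Z_B(H)$ from $O$, we may assume that $O$ is open in $Z_B(H)$. Fix $S\in O$ and define
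$$X=\{x\in\C^n:S+x\lambda^\top\in O\}.$$
We estimate the dimension of $X$ in two ways.

Adding $x\lambda^\top$ changes at most $p-1$ columns of $S$, so it affects at most $(p-1)k$ of the equations of $Z_B(H)$. Thus $X$ is a nonempty open subset of a set defined by at most $(p-1)k$ equations, and
\begin{equation}\label{eq:Xlower}
\dim X\geq n-(p-1)k.
\end{equation}

On the other hand, fix $c$ satisfying \eqref{eq:normal}, and substitute $S+x\lambda^\top$ for $S$ in \eqref{eq:relation}. The result is a system in $x$ of the form
$$\tfrac1p\nabla H(x)+(\mbox{terms of degree less than }p-1)=0.$$
The points at infinity of its solution set satisfy $\nabla H=0$, so the solution set has dimension at most $n-\rho(H)$. Every $x\in X$ solves such a system, and $c$ ranges over an affine space of dimension at most $k-1$. Hence $\dim X\leq n-\rho(H)+k-1$. Together with \eqref{eq:Xlower}, this gives $\rho(H)\leq pk-1$, a contradiction.
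\end{proof}

The two estimates are combined by a dimension count of the type used in phase retrieval \cite{BCE}.

\begin{lem}\label{lem:count}
Let $U$ be a complex space of forms of degree $p$. Suppose that
$$\codim Z_B(H)\geq\dim U_{\leq\rho(H)}\quad\mbox{for all nonzero }H\in U.$$
Then $\Phi_{B,S}$ is injective on $U$ for almost every $S\in\R^{n\times m}$.
\end{lem}

\begin{proof}
Fix $r\in\{1,\ldots,n\}$. The lines of $U$ spanned by forms of rank $r$ make up a constructible set of dimension at most $\dim U_{\leq r}-1$. For each such line, $Z_B(H)$ has dimension at most $nm-\dim U_{\leq r}$. The union of these sets $Z_B(H)$ therefore has dimension at most $nm-1$. Taking the union over $r$, we see that all matrices for which injectivity fails are zeros of one nonzero polynomial. Its real zeros have Lebesgue measure zero.
\end{proof}

By Lemma \ref{lem:strata}, the hypothesis of Lemma \ref{lem:count} holds for $U=\W^\C$ provided that
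\begin{equation}\label{eq:criterion}
\codim Z_B(H)\geq\min\{\dim\W,\ \kappa(\W)\rho(H)\}\quad\mbox{for all nonzero }H\in\W^\C.
\end{equation}

\section{Minimal poised sets and their error bound}\label{sec:exact}

We now show that the lower bound $M_p(N)$ is attained when the concentration is small.

\begin{thm}[Exact number of evaluations]\label{thm:exact}
Let $\W$ be a structure of dimension at most $N$, put $m=\mu_p(N)$, and assume that
\begin{equation}\label{eq:hyp}
(p^3+p)\,\kappa(\W)\leq m.
\end{equation}
Then, for almost every $S\in\R^{n\times(m+1)}$, the map $\Phi_{A_N,S}$ is injective on $\W$ and the set $x^0+S\Abar_N$ is poised for $\W$. If $\dim\W=N$, then this set is minimal and
$$\nu(\W)=M_p(N).$$
Condition \eqref{eq:hyp} holds whenever $\kappa(\W)\leq N^{1/p}/(p^3+p+1)$.
\end{thm}

\begin{proof}
Write $\kappa=\kappa(\W)$. Let $H\in\W^\C$ be nonzero and put $r=\rho(H)$. We verify \eqref{eq:criterion} for the index set $A_N$.

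{\bf Case I: $r\leq p^3+p$.} The set $A_N$ contains $pe^1,\ldots,pe^m$. The corresponding equations $H(s^i)=0$ are nontrivial and concern different columns. Hence $\codim Z_{A_N}(H)\geq m\geq\kappa r$.

{\bf Case II: $r>p^3+p$.} Put $k=\lfloor r/p\rfloor$, so that
\begin{equation}\label{eq:k}
k\geq\frac{r-p}{p}\geq\frac{p^2r}{p^3+p}.
\end{equation}
Let $B\subseteq A_N$ be maximal under inclusion subject to $d(B)\leq k$. Lemma \ref{lem:ci} gives $\codim Z_{A_N}(H)\geq\codim Z_B(H)=|B|$. If $B=A_N$, then \eqref{eq:criterion} holds, so assume that $B\neq A_N$.

Call an index \emph{saturated} if exactly $k$ elements of $B$ involve it, and let $u$ be the number of saturated indices. A multi-index involves at most $p$ indices, so $uk\leq p|B|$. By maximality, every element of $A_N\setminus B$ involves a saturated index. With $D=\binom{m+p-1}{p-1}$, we have $k<d(A_N)\leq D$. Consequently,
$$\frac{mD}{p}=\binom{m+p-1}{p}\leq N\leq|B|+u(D-k)\leq\frac{pD}{k}|B|.$$
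By \eqref{eq:k} and \eqref{eq:hyp}, it follows that $|B|\geq km/p^2\geq\kappa r$.

This proves \eqref{eq:criterion}. Lemma \ref{lem:count} gives injectivity, and \eqref{eq:injpoised} gives poisedness. The poised set has at most $M_p(N)$ points, so it is minimal when $\dim\W=N$ by Theorem \ref{thm:lower}. For the last statement, let $a=\lceil(p^3+p)\kappa\rceil$. Since $\kappa\geq1$, we have $a\leq(p^3+p+1)\kappa\leq N^{1/p}$. Thus $\binom{a+p-1}{p}\leq a^p\leq N$, which means that $a\leq m$.
\end{proof}

The resulting method is simple. One draws $S$ from any distribution with a density, scales it to the desired radius, evaluates $f$ on $x^0+S\Abar_N$, and solves a linear system of order $N$.

\begin{prop}[Error bound]\label{prop:error}
Let $\dim\W=N$, let $\Phi_{A_N,S}$ be injective on $\W$, and let $\nabla^pf(x^0)\in\W$. Let $\widetilde H$ be the unique element of $\W$ with $\widetilde H[S^\alpha]=\delta^\alpha f(x^0;S)$ for all $\alpha\in A_N$. Then
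$$\|\widetilde H-\nabla^pf(x^0)\|\leq\frac{p}{2\sigma}L_{\nabla^pf}\,\Delta_S,\qquad\mbox{where}\quad\sigma=\min_{H\in\W,\,\|H\|=1}\ \max_{\alpha\in A_N}|H[\widehat S^\alpha]|>0.$$
\end{prop}

\begin{proof}
By \eqref{eq:integral},
\begin{equation}\label{eq:residual}
\big|\delta^\alpha f(x^0;S)-\nabla^pf(x^0)[S^\alpha]\big|\leq L_{\nabla^pf}\Delta_S^{p+1}\int_{[0,1]^p}(t_1+\cdots+t_p)\,dt=\frac p2L_{\nabla^pf}\Delta_S^{p+1}.
\end{equation}
The form $H=\widetilde H-\nabla^pf(x^0)$ lies in $\W$, so $\sigma\Delta_S^p\|H\|\leq\max_\alpha|H[S^\alpha]|$. The maximum is bounded by \eqref{eq:residual}.
\end{proof}

The next example shows that \eqref{eq:hyp} is optimal up to a factor that depends only on $p$.

\begin{ex}\label{ex:sharp}
Let $m\geq2$ and $n=N=\binom{m+p-1}{p}$. Let $\W$ be spanned by $x_1^{p-1}x_j$ for $1\leq j\leq m+1$ and by $x_j^p$ for $m+1<j\leq N$. Then $\kappa(\W)=m+1$ and $\nu(\W)>M_p(N)$.
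\end{ex}

\begin{proof}
The value of $\kappa(\W)$ is given by Proposition \ref{prop:kappa}. Take a poised set, and use the notation from the proof of Theorem \ref{thm:lower}. If $J_1$ contained a nonzero linear form $\ell$ in $x_1,\ldots,x_{m+1}$, then $x_1^{p-1}\ell$ would lie in $\W\cap J_p$. Hence $h_1\geq m+1$, and \eqref{eq:levels} is strict for $j=1$.
\end{proof}

Since almost every $S$ works in Theorem \ref{thm:exact}, one sample set can serve finitely many structures at once. This covers sparsity patterns that are not known in advance. Let $\V_{s,d}$ be the union of the spaces $\W_E$ with $|E|\leq s$ and $d(E)\leq d$. We say that a fixed set $\Y$ \emph{identifies} $\V_{s,d}$ if any two polynomials in $\V_{s,d}+\Pp_{p-1}$ that agree on $\Y$ have the same derivative of order $p$.

\begin{cor}[Unknown sparsity pattern]\label{cor:unknown}
Let $s,d\geq1$. If $n\geq2s$ and $2(p^3+p)d\leq\mu_p(2s)$, then the smallest set that identifies $\V_{s,d}$ has exactly $M_p(2s)$ points.
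\end{cor}

\begin{proof}
A set identifies $\V_{s,d}$ if and only if it is poised for $\W_{E\cup E'}$ for all admissible patterns $E$ and $E'$. These finitely many structures have dimension at most $2s$ and concentration at most $2d$. By Theorem \ref{thm:exact}, the set $x^0+S\Abar_{2s}$ is poised for all of them for almost every $S$. One of them is the span of $x_1^p,\ldots,x_{2s}^p$, so Theorem \ref{thm:lower} gives the matching lower bound.
\end{proof}

\section{Structures of arbitrary concentration}\label{sec:general}

We begin with Hessians, where the estimates can be sharpened. For a structure $\W$ of symmetric matrices, let $m_\W$ be the least $m$ such that $H\mapsto S^\top HS$ is injective on $\W$ for some $S\in\R^{n\times m}$. Recall $m_N$ from \eqref{eq:M2}.

\begin{thm}[Structured Hessians]\label{thm:hessian}
Let $p=2$, and let $\W$ be any structure, with dimension $N$ and concentration $\kappa$. Then $\nu(\W)=N+1+m_\W$ and
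\begin{equation}\label{eq:sandwich}
\max\{m_N,\ \kappa-1\}\leq m_\W\leq\max\{m_N,\ \lceil4\kappa\rceil-1\}.
\end{equation}
In particular, $\nu(\W)=N+1+m_N$ whenever $N\geq8\kappa^2$.
\end{thm}

\begin{proof}
Let $\Y$ be poised for $\W$, translated so that $0\in\Y$. Let the columns of $S$ be a basis of its span, which has dimension $h_1$. If $H\in\W$ and $S^\top HS=0$, then $H$ vanishes on $\Y$, so $H=0$. Thus $h_1\geq m_\W$, and \eqref{eq:hilbert} gives $|\Y|\geq N+1+m_\W$. Conversely, take $S$ with $m_\W$ columns for which the map is injective. Some $N$ entries of $S^\top HS$ determine $H\in\W$. The corresponding index set $B$ has $|\overline B|\leq N+1+m_\W$, so \eqref{eq:injpoised} proves the formula for $\nu(\W)$. The left inequality in \eqref{eq:sandwich} is now Theorem \ref{thm:lower}.

Let $m$ be the right side of \eqref{eq:sandwich}, and let $B$ contain all multi-indices of length $2$ in $\N^m$. Let $H\in\W^\C$ have rank $r\geq1$. Then $S\in Z_B(H)$ if and only if the columns of $S$ span a totally isotropic subspace of the nondegenerate quadratic space $\C^n/\ker H$. The dimension $a$ of that subspace satisfies $a\leq m$ and $2a\leq r$. The totally isotropic subspaces of dimension $a$ form a variety of dimension $a(r-a)-\binom{a+1}{2}$ \cite[Lecture 22]{Har}, and choosing $m$ vectors in one of them adds $am$ dimensions. Subtracting from $rm$, we find that the matrices belonging to a given $a$ have codimension at least
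$$g_a(r)=(m-a)(r-a)+\binom{a+1}{2}.$$
The function $g_a$ is affine and nondecreasing. Since $a\leq m$,
$$g_a(2a)=\frac{a(2m-a+1)}{2}\geq\frac{a(m+1)}{2},\qquad g_a(2m)\geq(m-a)m+\binom{a+1}{2}\geq\binom{m+1}{2}.$$
Hence $g_a(r)\geq r(m+1)/4\geq\kappa r$ for $2a\leq r\leq2m$, and $g_a(r)\geq\binom{m+1}{2}\geq N$ for $r\geq2m$. So \eqref{eq:criterion} holds, and Lemma \ref{lem:count} gives $m_\W\leq m$.

Finally, if $N\geq8\kappa^2$, then $4\kappa\leq\sqrt{2N}\leq m_N+1$, so $m_\W=m_N$.
\end{proof}

Table \ref{tab} lists some values obtained from Theorem \ref{thm:hessian}, Proposition \ref{prop:kappa} and Example \ref{ex:toeplitz}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|r|r|r|r|r|}\hline
\textbf{Structure}&$n$&$N$&$\kappa$&$N+n+1$&$\nu(\W)$\\\hline
Diagonal&100&100&1&201&115\\\hline
Toeplitz&100&100&$\leq2$&201&115\\\hline
Tridiagonal&100&199&3&300&220\\\hline
Hankel&100&199&$\leq3$&300&220\\\hline
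Five-point pattern, $30\times30$ grid&900&2640&5&3541&2714\\\hline
\end{tabular}
\caption{The size of a structured quadratic interpolation set, and the least number of evaluations for the Hessian alone.}\label{tab}
\end{table}

For higher orders and large concentration, we use several small nested sets. Each one removes as many unknowns as it has nested differences.

\begin{thm}[General structures]\label{thm:general}
Let $p\geq2$, and let $\W$ be any structure, with dimension $N$ and concentration $\kappa$. Then
$$\max\{M_p(N),\,N+\kappa\}\leq\nu(\W)\leq N+16pN\left(N^{-1/p}+(\kappa/N)^{1/(p-1)}\right).$$
Consequently, along any sequence of structures of a fixed order $p$, we have $\nu(\W)/N\to1$ if and only if $\kappa/N\to0$.
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For $p=2$, Theorem \ref{thm:hessian} gives $\nu(\W)-N\leq\max\{4\sqrt N,5\kappa\}$, which implies the upper bound. Let $p\geq3$, and define the increasing function
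$$\varphi(t)=\min\left\{t^{1/p},\ (t/\kappa)^{1/(p-1)}\right\}.$$
Let $\V\subseteq\W$ be a subspace of dimension $t\geq1$. Put $a=\max\{1,\lfloor\varphi(t)/4\rfloor\}$, so that $a\geq\varphi(t)/8$. Let $B$ contain all multi-indices of length $p$ in $\N^a$, and write
$$b=|B|=\binom{a+p-1}{p}\leq a^p,\qquad k=d(B)=\binom{a+p-2}{p-1}\leq a^{p-1}.$$

We claim that $\Phi_{B,S}$ maps $\V$ onto $\R^B$ for some $S\in\R^{n\times a}$. If $a=1$, take a vector at which some element of $\V$ is nonzero. Otherwise $a\leq\varphi(t)/4$, and
$$b+p\kappa k\leq4^{-p}t+p4^{1-p}t\leq t.$$
Since $\kappa(\V)\leq\kappa$, Lemma \ref{lem:strata} shows that the cone $\V^\C_{\leq pk}$ has dimension at most $t-b$. Choose a subspace $U\subseteq\V^\C$ of dimension $b$ that meets this cone only at the origin. By Lemma \ref{lem:ci}, $\codim Z_B(H)=b$ for every nonzero $H\in U$. By Lemma \ref{lem:count}, $\Phi_{B,S}$ is injective on $U$ for some real $S$. It then has rank $b$ on $\V^\C$, and hence on $\V$. This proves the claim.

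The kernel $\V'$ of this map has dimension $t-b$. If $H\in\V$, $q\in\Pp_{p-1}$ and $H+q$ vanishes on $S\overline B$, then $H\in\V'$. Thus the union of $S\overline B$ with a set poised for $\V'$ is poised for $\V$. We have $|\overline B|=\binom{a+p}{p}=b(1+p/a)$. With the convention $\nu(\{0\})=0$, it follows that
$$\nu(\V)\leq\nu(\V')+b+\frac{8pb}{\varphi(t)}\leq\nu(\V')+\sum_{j=t-b+1}^t\left(1+\frac{8p}{\varphi(j)}\right).$$
Starting from $\V=\W$ and repeating until the kernel is zero, we obtain
$$\nu(\W)\leq N+8p\sum_{j=1}^N\left(j^{-1/p}+(\kappa/j)^{1/(p-1)}\right).$$
The upper bound follows, because $\sum_{j=1}^Nj^{-\theta}\leq2N^{1-\theta}$ for $0<\theta\leq1/2$. For the last statement, note that $\kappa/N\to0$ forces $N\to\infty$, since $\kappa\geq1$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The overlap of nested differences, which Hare, Jarry-Bolduc and Planiden used to reduce the cost of a full Hessian, gives the exact optimum for structured derivatives of every order $p$, provided that $\kappa\leq N^{1/p}/(p^3+p+1)$. In that range the optimum is given by \eqref{eq:M} and does not depend on the number of variables. For arbitrary structures, the concentration decides whether the cost per unknown tends to one evaluation. For Hessians, $N$ and $\kappa$ determine the number of additional evaluations within a constant factor.

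Three questions remain. First, we have shown that the constant $\sigma$ in Proposition \ref{prop:error} is positive for almost every $S$, but not how large it can be made. This must be understood before the method is applied to noisy functions. Second, for $p\geq3$ the bounds on $\nu(\W)-N$ in Theorem \ref{thm:general} differ in order when $N^{1/p}\ll\kappa\ll N$, and a finer invariant than $\kappa$ may be needed there. Third, Corollary \ref{cor:unknown} is a statement about identifiability, and we do not know an efficient way to find the unknown pattern from so few values.

\end{document}
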